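# Short Proof of Quadratic Convergence of a Smoothing Newton Algorithm for Minimizing the Sum of Euclidean Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Toh, and Sun proved that their smoothing Newton algorithm for minimizing a sum of Euclidean norms converges quadratically without strict complementarity. They assume that, at an accumulation point, the sum of the nonvanishing terms has a positive-definite Hessian and the matrices of the vanishing terms jointly have full column rank. We give a short, self-contained proof of this theorem under the same assumptions. One sum-of-squares identity handles the Jacobians both along the iteration and in the limit, and no block elimination or nonsmooth calculus is needed. The same multipliers, applied to the nonlinear system, show that the residual always tends to zero and that the iterates are bounded when the data matrix has full row rank.

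**Key Words.** Sum of norms, smoothing Newton method, strict complementarity, quadratic convergence.

## 1. Introduction

Let $a_i\in\mathbb R^d$ and $A_i\in\mathbb R^{n\times d}$ be given for $i\in M=\{1,\dots,m\}$. We study the problem

$$\min_{x\in\mathbb R^n}\ f(x)=\sum_{i\in M}\|a_i-A_i^Tx\|, \tag{1}$$

which includes Euclidean facility location and Steiner tree problems of prescribed topology.

The methods of Refs. 1–3 for (1) converge quadratically under hypotheses that include strict complementarity. Zhou, Toh, and Sun (Ref. 4, Theorem 4.2) dispensed with this hypothesis for a regularized smoothing Newton algorithm. They require only an accumulation point satisfying a Hessian condition and a rank condition, stated as (A1) and (A2) in Section 4. Results without strict complementarity are also available for semidefinite programming; see Refs. 5 and 6.

The central step in Ref. 4 is the nonsingularity of the limiting Jacobians. It is proved by sorting the indices into four classes and eliminating unknowns from a $9\times9$ block system until the Hessian emerges. Four further ingredients come from other papers: a matrix theorem for the Jacobians at the iterates (Ref. 7), a composition theorem for strong semismoothness (Ref. 8), the global convergence argument (Ref. 9), and the local convergence theorem (Ref. 3).

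In this paper, we prove the theorem from elementary calculus and linear algebra. The main simplification is to treat the dual part of a null vector first. An identity, obtained before any elimination, combines with the rank condition to show that this part is zero. The primal part is then visibly a null vector of the Hessian. The same identity gives nonsingularity at the iterates. Euler's relation for homogeneous functions supplies the only estimate needed at the nonsmooth points.

Several of the ideas have earlier sources. The skew-symmetric structure behind the identity is noted in Ref. 4, where a related quadratic identity is reached at the end of the elimination. Inner-product arguments of this kind are customary for optimality systems; see e.g. Ref. 5. The lower bound on the smoothing parameter and the outline of the Newton analysis come from Refs. 9 and 10. The continuity argument for the line search and the use of homogeneity are standard devices. None of these papers is invoked in the proofs below.

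Section 2 introduces the equation to be solved, and Section 3 treats the algorithm. Section 4 completes the proof of the theorem. Section 5, on which that proof does not depend, establishes global convergence, and Section 6 contains conclusions.

All vector norms are Euclidean, and matrix norms are the induced ones. Semicolons stack column vectors. We write $A=[A_1,\dots,A_m]$ and $a=[a_1;\dots;a_m]$.

## 2. Reformulation

Let

$$p(t,r)=\tfrac12\big(r+\sqrt{r^2+4t^2}\big),\qquad (t,r)\in\mathbb R^2.$$

This function is nonnegative, Lipschitz continuous, and positively homogeneous of degree one. Away from the origin, it is infinitely differentiable, with $0\le\partial p/\partial r\le1$. Also, $p(0,r)=\max(r,0)$.

The unknown is $v=[t;x;y;s]$, where $t\in\mathbb R$, $x\in\mathbb R^n$, $y=[y_1;\dots;y_m]\in\mathbb R^{md}$, and $s\in\mathbb R^m$. Put $p_i=p(t,s_i)$ and $P(v)=[p_1;\dots;p_m]$. The map introduced in Ref. 4 is

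$$H(v)=\begin{bmatrix}t\\ tx-Ay\\ \big(A_i^Tx-a_i+(p_i+t)y_i\big)_{i\in M}\\ \big(\tfrac12(1-\|y_i\|^2)+(1+t)s_i-p_i\big)_{i\in M}\end{bmatrix}. \tag{2}$$

It is locally Lipschitz everywhere and smooth for $t>0$.

If $H(v^*)=0$, then $t^*=0$, $p_i^*=\max(s_i^*,0)$, and

$$Ay^*=0,\qquad a_i-A_i^Tx^*=p_i^*y_i^*,\qquad \|y_i^*\|^2=1+2\min(s_i^*,0). \tag{3}$$

In particular, $\|y_i^*\|\le1$ and $p_i^*=\|a_i-A_i^Tx^*\|$. Hence $x^*$ solves (1), because for every $x$,

$$f(x)\ge\sum_i(a_i-A_i^Tx)^Ty_i^*=\sum_i(a_i-A_i^Tx^*)^Ty_i^*=f(x^*).$$

Strict complementarity means that no $s_i^*$ is zero. We never assume this.

**Lemma 2.1.** Let $H(v^*)=0$. As $v\to v^*$ with $t>0$,

$$H(v)-H'(v)(v-v^*)=O(\|v-v^*\|^2). \tag{4}$$

**Proof.** For $u=(t,s_i)$ and $u^*=(0,s_i^*)$, we have

$$p(u)-p(u^*)-p'(u)(u-u^*)=O(\|u-u^*\|^2). \tag{5}$$

If $u^*\ne0$, this is Taylor's formula. If $u^*=0$, the left side is zero by Euler's relation $p(u)=p'(u)u$.

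Now $H(v)=Q(v,P(v))$ for a polynomial map $Q$, and $P$ is Lipschitz. Expanding $Q$ about $(v,P(v))$ gives

$$H(v)-H(v^*)=Q_v\,(v-v^*)+Q_P\,\big(P(v)-P(v^*)\big)+O(\|v-v^*\|^2).$$

Substitute (5) and use $H'(v)=Q_v+Q_PP'(v)$. □

**Lemma 2.2.** If $t>0$, then $H'(v)$ is nonsingular.

**Proof.** Let $\rho_i=(\partial p/\partial r)(t,s_i)\in[0,1]$. The equation $H'(v)[\tau;\xi;\eta;\zeta]=0$ says that $\tau=0$ and

$$t\xi-A\eta=0, \tag{6}$$

$$A_i^T\xi+(p_i+t)\eta_i+\rho_i\zeta_iy_i=0,\qquad i\in M, \tag{7}$$

$$-y_i^T\eta_i+(1+t-\rho_i)\zeta_i=0,\qquad i\in M. \tag{8}$$

Multiply these equations by $\xi^T$, $\eta_i^T$, and $\rho_i\zeta_i$, respectively, and add. The mixed terms cancel, leaving

$$t\|\xi\|^2+\sum_i(p_i+t)\|\eta_i\|^2+\sum_i\rho_i(1+t-\rho_i)\zeta_i^2=0. \tag{9}$$

Every term is nonnegative, so $\xi=0$ and $\eta=0$. Then (8) gives $\zeta=0$. □

## 3. Algorithm

For parameters $\bar t>0$ and $\gamma\in(0,1)$, set

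$$\bar v=[\bar t;0;0;0],\qquad \Psi(v)=\|H(v)\|^2,\qquad \beta(v)=\gamma\min\{\|H(v)\|,\|H(v)\|^2\}.$$

For $t>0$, Lemma 2.2 allows us to define the direction

$$\Delta(v)=H'(v)^{-1}\big(\beta(v)\bar v-H(v)\big), \tag{10}$$

which depends continuously on $v$.

**Algorithm 3.1** (Ref. 4).

**Step 0.** Take $\bar t>0$, $\delta\in(0,1)$, $\sigma\in(0,1/2)$, and any $v^0$ with $t^0=\bar t$. Take $\gamma\in(0,1)$ with $\gamma\|H(v^0)\|<1$. Put $\theta=2\sigma(1-\gamma\bar t)$ and $k=0$.

**Step 1.** Terminate if $H(v^k)=0$.

**Step 2.** Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ for which $v=v^k$ satisfies

$$\Psi(v+\alpha\Delta(v))\le(1-\theta\alpha)\Psi(v). \tag{11}$$

**Step 3.** Put $v^{k+1}=v^k+\alpha_k\Delta(v^k)$, increase $k$ by one, and return to Step 1.

Since $\bar t\le\|H(v^0)\|$, we have $\gamma\bar t<1$ and $0<\theta<1$.

**Lemma 3.1.** Algorithm 3.1 generates an infinite sequence along which $\Psi$ decreases and

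$$t^k\ge\beta(v^k)\bar t>0. \tag{12}$$

Every accumulation point of this sequence is a zero of $H$.

**Proof.** Let $t>0$, so that $\Psi(v)>0$. From $t\le\|H(v)\|$ and $\beta(v)\le\gamma\|H(v)\|$, we get

$$\Psi'(v)\Delta(v)=2\beta(v)\bar t\,t-2\Psi(v)\le-2(1-\gamma\bar t)\Psi(v)<-\theta\Psi(v).$$

Thus (11) holds strictly for some $\alpha=\delta^l$. By continuity, it holds with this same $\alpha$ throughout a neighborhood of $v$.

Inequality (12) is true for $k=0$, because $0<\beta(v^0)<1$. If it is true for $k$, then $v^{k+1}$ is defined, $\Psi$ decreases, and therefore so does $\beta$. The first row of the Newton equation gives

$$t^{k+1}=(1-\alpha_k)t^k+\alpha_k\beta(v^k)\bar t\ge\beta(v^k)\bar t\ge\beta(v^{k+1})\bar t.$$

Hence $t^{k+1}>0$, so $\beta(v^{k+1})>0$, and (12) follows by induction.

Let $v^*$ be an accumulation point. By monotonicity, $\Psi(v^k)\to\Psi(v^*)$. If $\Psi(v^*)>0$, then $t^*>0$ by (12). The first paragraph, applied at $v^*$, gives an $l$ such that $\alpha_k\ge\delta^l$ for infinitely many $k$. Then (11) forces $\Psi(v^k)\to0$, a contradiction. □

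## 4. Quadratic Convergence

For $x^*\in\mathbb R^n$, let

$$b_i=a_i-A_i^Tx^*,\qquad M_0=\{i\in M:b_i=0\}.$$

The Hessian at $x^*$ of the sum of the nonvanishing terms of $f$ is

$$G(x^*)=\sum_{i\notin M_0}\frac1{\|b_i\|}A_i\Big(I-\frac{b_ib_i^T}{\|b_i\|^2}\Big)A_i^T. \tag{13}$$

The assumptions of Ref. 4 are:

**(A1)** $G(x^*)$ is positive definite.

**(A2)** The columns of $A_0=[A_i,\ i\in M_0]$ are linearly independent.

**Proposition 4.1.** Let $H(v^*)=0$, and let $x^*$ satisfy (A1) and (A2). Then $\|H'(v)^{-1}\|$ is bounded for $v$ near $v^*$ with $t>0$.

**Proof.** Since $H'$ is bounded near $v^*$, it suffices to show that every limit $W$ of Jacobians $H'(v)$, with $v\to v^*$ and $t>0$, is nonsingular. Passing to a subsequence, we may assume that each $\rho_i$ converges. Its limit, again denoted by $\rho_i$, lies in $[0,1]$ and is zero if $s_i^*<0$. A null vector $[\tau;\xi;\eta;\zeta]$ of $W$ has $\tau=0$ and satisfies (6)–(8), hence also (9), at $v=v^*$.

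For $i\notin M_0$, we have $p_i^*=\|b_i\|>0$, so (9) gives $\eta_i=0$. By (6) and (A2), the remaining $\eta_i$ vanish too. Equations (7) and (8) become

$$A_i^T\xi=-\rho_i\zeta_iy_i^*,\qquad(1-\rho_i)\zeta_i=0,\qquad i\in M. \tag{14}$$

For $i\notin M_0$, (3) and (14) show that $A_i^T\xi$ is a multiple of $b_i$. Hence $G(x^*)\xi=0$ by (13), and $\xi=0$ by (A1).

Finally, if some $\zeta_i\neq0$, then (14) gives $\rho_i=1$ and $y_i^*=0$. But $\rho_i=1$ requires $s_i^*\ge0$, and then $\|y_i^*\|=1$ by (3). Thus $\zeta=0$. □

We can now prove Theorem 4.2 of Ref. 4.

**Theorem 4.1.** Let $v^*=[t^*;x^*;y^*;s^*]$ be an accumulation point of the sequence generated by Algorithm 3.1, and let $x^*$ satisfy (A1) and (A2). Then $H(v^*)=0$, the whole sequence converges to $v^*$, and

$$\|v^{k+1}-v^*\|=O(\|v^k-v^*\|^2),\qquad \Psi(v^{k+1})=O(\Psi(v^k)^2). \tag{15}$$

**Proof.** Lemma 3.1 gives $H(v^*)=0$. Let $v\to v^*$ with $t>0$, and put $e=\|v-v^*\|$. By Proposition 4.1 and (4),

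$$v-v^*=H'(v)^{-1}H(v)+O(e^2). \tag{16}$$

Hence $e=O(\|H(v)\|)$. Conversely, $\|H(v)\|=O(e)$ by Lipschitz continuity, so $\beta(v)=O(e^2)$. Adding (10) and (16), and using Proposition 4.1 and Lipschitz continuity again, we obtain

$$\|v+\Delta(v)-v^*\|=O(e^2),\qquad \Psi(v+\Delta(v))=O(e^4)=O(\Psi(v)^2). \tag{17}$$

Therefore, on a sufficiently small ball centered at $v^*$, every $v$ with $t>0$ satisfies both (11) with $\alpha=1$ and

$$\|v+\Delta(v)-v^*\|\le\tfrac12\|v-v^*\|.$$

Some iterate enters this ball. From then on, the steps have unit length and the iterates stay in the ball and converge to $v^*$. Now (15) follows from (17). □

**Remark 4.1.** Assumption (A1) served only to deduce $\xi=0$ from (14). Since $\|y_i^*\|<1$ implies $\rho_i=0$, it can be replaced in Theorem 4.1 by a weaker condition: $\xi=0$ is the only vector with

$$A_i^T\xi\in\mathbb Ry_i^*\ \text{ whenever }\|y_i^*\|=1,\qquad A_i^T\xi=0\ \text{ whenever }\|y_i^*\|<1.$$

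For example, $f(x)=|x+1|+|x|+|x-1|$ has $x^*=0$ and $y^*=[-1;0;1]$. This condition and (A2) hold, although $G(x^*)=0$. A similar subspace condition is used for the group lasso in Ref. 11.

## 5. Global Convergence

The next result, which provides the accumulation point when $A$ has rank $n$, is Theorem 3.1 of Ref. 4. Its proof is omitted there, with a reference to Ref. 9. We derive it from a nonlinear counterpart of (9).

**Theorem 5.1.** The sequence generated by Algorithm 3.1 satisfies $H(v^k)\to0$, and in particular $t^k\to0$. If $A$ has rank $n$, the sequence is bounded.

**Proof.** We suppress the index $k$ and put

$$N=\|[x;y;P(v)]\|,\qquad S=\sum_ip_i(1+\|y_i\|^2).$$

Take the inner product of the last three blocks of (2) with $[x;y;P(v)]$. Using $s_ip_i=p_i^2-t^2$ and the Cauchy–Schwarz inequality, we find

$$tN^2+\tfrac12S\le\|H(v)\|\,N+\|a\|\,\|y\|+m(1+t)t^2. \tag{18}$$

Along the sequence, $0<t\le\|H(v)\|\le\|H(v^0)\|$. If $N$ is bounded, then the last block of (2) bounds $s$, so the sequence is bounded.

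Suppose that the decreasing sequence $\|H(v^k)\|$ has a positive limit. By (12), $t$ is bounded away from zero, and so (18) bounds $N$. There is then an accumulation point at which $H\ne0$, contrary to Lemma 3.1. Hence $H(v^k)\to0$.

Now let $A$ have rank $n$. Since $s_i\le p_i$, the last block of (2) gives

$$\|y_i\|^2\le1+2tp_i+2\|H(v)\|=O(1+S).$$

Since $p_i\|y_i\|\le S$, the third block gives $\|A^Tx\|=O(1+S)$, and hence $\|x\|=O(1+S)$. Thus $N=O(1+S)$, and (18) yields

$$\tfrac12S\le o(1)\,(1+S)+O\big(\sqrt{1+S}\big).$$

Therefore $S$ is bounded, and so is $N$. □

**Corollary 5.1.** If a solution $x^*$ of (1) satisfies (A1) and (A2), then every sequence generated by Algorithm 3.1 converges quadratically, and $x^k\to x^*$.

**Proof.** By (A1) and (13), $A$ has rank $n$. Moreover, the convex function $f$ is strictly convex near $x^*$, so $x^*$ is its only minimizer. Theorem 5.1 provides an accumulation point. This point is a zero of $H$, so its $x$-component is $x^*$, and Theorem 4.1 applies. □

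## 6. Conclusions

We have reproved the quadratic convergence theorem of Ref. 4 for the original algorithm, under (A1) and (A2) and without strict complementarity. Degenerate indices need no separate classification, because identity (9) holds for every limiting slope $\rho_i\in[0,1]$. The corresponding inequality (18) for the nonlinear system gives global convergence of the residual, and boundedness of the iterates when $A$ has rank $n$.
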